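# Label Complexity of Query by Committee with Persistent Members

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of query by committee assumes that the committee is repeatedly redrawn, whereas applications often maintain one small ensemble. We prove label complexity bounds for committees whose randomness is drawn once, and we determine how large they must be. For every class and every target, $\log_2(1/\delta)+O(\log\log(1/\delta))$ independent members ensure that a unanimous committee is correct with probability $1-\delta$, and $\log_2(1/\delta)$ members are necessary. Querying random points of disagreement uses $\tilde O(\theta d)$ labels, where $d$ is the VC dimension and $\theta$ the disagreement coefficient. Querying the point of maximal disagreement matches generalized binary search once the committee size exceeds the extended teaching dimension by a logarithmic factor, and this size is nearly tight. We also give guarantees for Bayesian targets and for Massart noise.

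## 1 Introduction

Query by committee (QBC) requests the label of a point when several hypotheses disagree on it [24]. Ensemble versions of it are among the most common active learning methods [1, 3, 20]. Its classical analysis [7], however, draws two new hypotheses from the posterior for every unlabeled point. It does not apply when members keep their randomness and change only after a mistake. Such members select their own training data, so the survivors are no longer posterior samples. They may also agree on a wrong hypothesis, after which no label is ever requested. The appropriate committee size has likewise remained a matter of experiment [4, 23].

We resolve both issues in the realizable setting. Each member fixes a random preference order on the hypotheses and holds its favorite consistent one. We show that a very small committee of this kind certifies its own output and attains the exponential label savings of version space methods. To our knowledge, these are the first label complexity guarantees for committees that are never resampled.

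The paper makes four contributions.

- We show that $m$ independent members agree on a wrong hypothesis with probability below $m2^{1-m}$, for every class and every query rule (Theorem 1). A probability of $2^{-m}$ is unavoidable.
- We give a general label bound for persistent committees (Theorem 2). It yields $\tilde O(\theta d)$ labels for every target, even with two members (Corollary 1).
- We show that a committee of size $O(\tau\log n)$ matches generalized binary search on a pool of $n$ points with extended teaching dimension $\tau$ (Theorem 3). A committee of size at least $\tau/2$ can be superpolynomially worse (Proposition 1).
- We recover the Bayesian rate of [7] with one posterior draw per label (Theorem 4), and we handle Massart noise with persistent Gaussian perturbations (Theorem 5).

### 1.1 Related Work

Freund et al. [7] proved that QBC uses $O(d\log(1/\varepsilon))$ labels when the target is drawn from the prior and queries have constant expected information gain. Later sampling-based methods with guarantees also draw new hypotheses for each query [8, 26, 27]. Steck and Jaakkola [25] discuss the committee sizes required by different disagreement measures. Bloodgood [4] finds little empirical difference between 5 and 15 members.

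The CAL algorithm [5] queries whenever any two consistent hypotheses disagree. Its label complexity is controlled by the disagreement coefficient [9] and by the star number [10]. It needs a consistency test for every unlabeled point, and its authors proposed a two-network heuristic to avoid this cost. Halving and greedy splitting [6, 12] are within a logarithmic factor of optimal, but they count hypotheses in the version space.

Maass [19] studied keeping a random consistent hypothesis until it errs, for examples chosen obliviously. In our setting the examples depend on the hypotheses held. A similar dependence arises for ensemble sampling in linear bandits [13, 14, 18], where the cited bounds use ensembles that grow with the dimension or the number of arms.

## 2 Preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and $\ln^+z=\max\{\ln z,0\}$. The Hamming distance between labelings is $\rho$. For a collection $C$ of hypotheses, $\mathrm{DIS}(C)$ is the set of points on which two of them differ. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\varepsilon$ and $1/\delta$.

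### 2.2 Problem Setting

The learner receives a pool $\mathcal X$ of $n$ points and a class $H\subseteq\{0,1\}^{\mathcal X}$ with $|H|\ge2$. A query at $x$ returns $h^*(x)$, where $h^*$ is an unknown target. The goal is to identify $h^*$ with a small number $T$ of queries. The version space $V_t$ consists of the hypotheses consistent with the first $t$ answers. A VC class is handled by restricting it to an i.i.d. pool.

## 3 Persistent Committees for Active Learning

> **Algorithm 1: Persistent Query by Committee**
>
> **Input:** committee size $m\ge2$ and a query rule.
>
> Draw linear orders $\prec_1,\dots,\prec_m$ on $H$. Set $V_0=H$.
>
> **For** $t=0,1,\dots$
> 1. Let $h_t^j$ be the first element of $V_t$ in $\prec_j$, and let $C_t=(h_t^1,\dots,h_t^m)$.
> 2. If all members coincide, output their common hypothesis and halt.
> 3. Choose $x_{t+1}\in\mathrm{DIS}(C_t)$ by the query rule, query it, and form $V_{t+1}$.

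We say that $h_t^j$ occupies *seat* $j$. It keeps the seat until it is refuted, and every query refutes at least one member. We consider two laws for the orders:

- **Independent orders:** the $m$ orders are independent and uniform.
- **Mirrored pair:** $m=2$, the first order is uniform, and the second is its reverse.

The orders need not be stored. By Lemma 1 below, it suffices to refill each vacated seat with a uniform draw from the version space, excluding the other member in the mirrored case.

Let $\mathcal F_t$ be the history of committees, queries and labels up to $C_t$. A query rule may use $\mathcal F_t$ and fresh randomness. The **uniform rule** draws the query uniformly from $\mathrm{DIS}(C_t)$. Equivalently, it scans random pool points until the committee disagrees on one.

## 4 Label Complexity of Persistent Committees

**Assumption 1 (Realizability).** The target belongs to $H$ and is fixed before the orders are drawn.

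Let $B(h,k)=\{g\in H:\rho(g,h)\le k\}$. For $r\ge1$, the disagreement coefficients are
$$\theta_h(r)=\max\Big\{1,\ \sup_{k\ge r}\frac{|\mathrm{DIS}(B(h,k))|}{k}\Big\},\qquad \theta(r)=\max_{h\in H}\theta_h(r).$$
The star number $s$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. Set
$$U=\ln|H|,\qquad \ell=\ln\big(16m(n+1)\big),\qquad \Psi=24m^2\theta(r)\,\ell\,\big(U+r+r\ln^+(U/\ell)\big).$$

**Theorem 1 (Guarantees for persistent committees).** *Fix $\delta\in(0,1)$ and $r\ge1$, and run Algorithm 1 with independent orders.*

*(i) Under any query rule, the output differs from $h^*$ with probability at most*
$$\frac{m-1}{2^{m-1}+m-2}.$$

*(ii) Under the uniform rule, with probability at least $1-\delta$,*
$$T\le(m+1)\big\lceil4\Psi+4+8\ln(1/\delta)\big\rceil.\tag{1}$$

*(iii) Under any query rule, $\mathbb E\,T\le m\big(8(s+1)U+1\big)$.*

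*The mirrored pair always outputs $h^*$, and it satisfies (ii) with $m=2$.*

For a class $\mathcal H$ and a distribution $\mu$, define $\theta_\mu(\varepsilon)$ like $\theta(r)$, with $\mu$ in place of counting measure and radii at least $\varepsilon$. We make the usual measurability assumptions.

**Corollary 1 (VC classes).** *Let $\mathcal H$ have VC dimension $d\ge1$, let $h^*\in\mathcal H$, and let $\varepsilon,\delta\in(0,1/2]$. Draw a pool of $n=\lceil C(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon\rceil$ points from $\mu$, where $C$ is a universal constant. Run the uniform rule with the mirrored pair, or with $m=\lceil\log_2(1/\delta)+\log_2\log_2(4/\delta)\rceil+2$ independent orders. With probability at least $1-3\delta$, every hypothesis in $\mathcal H$ realizing the output has error at most $\varepsilon$, and*
$$T=O\Big(m^3\,\theta_\mu(\varepsilon)\Big(d\ln\frac1\varepsilon+\ln\frac1\delta\Big)\ln(2d)\,\ln\frac d{\varepsilon\delta}\Big).$$

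The proof is in Appendix B.

**Discussion of Theorem 1.** The committee size depends only on $\delta$, and its leading term is optimal among i.i.d. orders of any law. Indeed, if $|H|=2$, one hypothesis comes first with probability at least $1/2$. When the other is the target, the committee is unanimous and wrong with probability at least $2^{-m}$.

Corollary 1 matches the disagreement coefficient bound for CAL [9] up to logarithmic factors, with the coefficient maximized over targets. It uses at most $m(T+1)$ draws from the version space. For bounded $\theta_\mu$, this number is polylogarithmic in $1/\varepsilon$.

**Table 1: Comparison of guarantees at constant confidence.** The Bayesian rows assume constant information gain.

| Method | Target | Labels | Use of the version space |
|---|---|---|---|
| QBC [7] | Bayesian | $O(d\log\frac1\varepsilon)$ | Two draws per unlabeled point |
| **Theorem 4** | Bayesian | $O(d\log\frac1\varepsilon)$ | Two persistent members |
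| CAL [5, 9] | Any | $\tilde O(\theta d)$ | One test per unlabeled point |
| **Corollary 1** | Any | $\tilde O(\theta d)$ | $O(1)$ persistent members |
| Halving [12] | Any | $O(\tau U)$ | Majority vote over all of it |
| **Theorem 3** | Any | $O(\tau U)$ | $O(\tau\log n)$ persistent members |

**Remark 1 (Uniform orders are essential).** Let $H=\{0,e_1,\dots,e_n\}$, with prior mass $1/2$ on $0$ and $1/(2n)$ on each singleton $e_i$. Form each order by sampling from this prior without replacement. Suppose the target is $e_i$. With probability at least $1-m/(n+1)$, every order places $0$ before $e_i$. Point $i$ is then never queried, and the output is wrong. Hence persistent posterior samples can require $\Omega(n)$ members, even when the prior is correct.

**Remark 2 (Other sources of randomness).** Uniform sampling from a version space can be computationally hard. Appendix D treats atomless priors instead. Appendix E replaces sampling by optimization of a fixed Gaussian objective, at the price of $\tilde O(d)$ members and another factor $\tilde O(d)$ in labels.

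## 5 Analysis

### 5.1 General Label Bound for Persistent Committees

The members themselves can be far from uniform on the version space. We therefore place a condition only on the hypotheses waiting to replace them. The *successor* $g_t^j$ is the second element of $V_t$ in $\prec_j$. Let $j'$ denote the seat after $j$ in cyclic order.

**Theorem 2 (General label bound).** *Run Algorithm 1 with the uniform rule and any joint law of the orders. Suppose that, whenever $C_t$ is not unanimous and $|V_t|\ge6$,*
$$\mathbb P\big(g_t^j\in A\mid\mathcal F_t,\,g_t^{j'}\big)\le\frac{2|A|}{|V_t|}\qquad\text{for all }j\in[m]\text{ and }A\subseteq V_t.\tag{2}$$
*Then (1) holds with probability at least $1-\delta$.*

**Discussion of Theorem 2.** A query that removes an old member may eliminate almost nothing else. There are only $m$ old members, however, so within $m+1$ queries some successor is refuted. Successors are nearly uniform, so the refuted one usually shares its error with a noticeable fraction of the version space. The remaining difficulty is that the query depends on this successor. We remove the dependence by dominating the query distribution with a measure determined by a different seat. Appendix A gives the proof.

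### 5.2 Proof of Theorem 1

**Lemma 1 (Unused parts of the orders).** *For independent orders and any query rule, conditionally on $\mathcal F_t$, the restrictions of $\prec_j$ to $V_t\setminus\{h_t^j\}$ are independent and uniform. In particular, the seats vacated by a query are refilled independently and uniformly from $V_{t+1}$. For the mirrored pair, the order on $V_t\setminus\{h_t^1,h_t^2\}$ is conditionally uniform.*

*Proof.* Fix a possible history. Its probability given the orders is a constant times the indicator that $h_u^j$ is first in $V_u$ for all $j$ and all $u\le t$. Every former occupant of seat $j$ either equals $h_t^j$ or lies outside $V_t$. Thus $V_t\setminus\{h_t^j\}$ is contained in every $V_u$ and contains no occupant of that seat. Permuting this set within $\prec_j$ preserves the indicator, which proves the first claim. If seat $j$ is vacated, then $V_{t+1}\subseteq V_t\setminus\{h_t^j\}$, which proves the second. For the mirrored pair, apply the same permutation argument to $V_t\setminus\{h_t^1,h_t^2\}$. ∎

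For $\gamma\le1/2$, call a point $x$ *$\gamma$-light* for $h\in V$ if fewer than $\gamma|V|$ hypotheses of $V$ agree with $h$ at $x$.

**Lemma 2 (Few hypotheses have light points).** *Let $\gamma=1/(4(s+1))$. In every $V\subseteq H$, at most half of the hypotheses have a $\gamma$-light point.*

*Proof.* Let $A$ be the set of such hypotheses, assumed nonempty, and choose a light point $x_h$ for each $h\in A$. Join distinct $h,g\in A$ if they agree at $x_h$ or at $x_g$. The average degree is less than $2\gamma|V|-2$. By Turán's theorem, there is an independent set $\{h_0,\dots,h_k\}$ of size at least $|A|/(2\gamma|V|)$. At $x_{h_i}$, every other element of this set takes the label opposite to $h_i$. Hence $x_{h_1},\dots,x_{h_k}$ form a star centered at $h_0$, so $k\le s$ and $|A|\le|V|/2$. ∎

*Proof of Theorem 1.* **(i)** Start with empty seats and fill vacancies one at a time. By Lemma 1, each draw is uniform on the current version space $V$. Let $n_h$ be the number of seats held by $h$. Set $\Phi=0$ once $h^*$ has been seated, and before that set
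$$\Phi=m-1+\sum_{h:\,n_h\ge1}\big(2^{n_h-1}-1\big).$$
Removing refuted members cannot increase $\Phi$.

Consider a draw made before $h^*$ is seated, when $k\le m-1$ distinct hypotheses are present. Drawing a seated $h$ increases $\Phi$ by $2^{n_h-1}$. Drawing $h^*$ sends $\Phi$ to zero. Any other draw leaves it unchanged. The expected increment is therefore
$$\frac1{|V|}\Big(\sum_{h:\,n_h\ge1}2^{n_h-1}-\Phi\Big)=\frac{k-(m-1)}{|V|}\le0.$$
So $\Phi$ is a nonnegative supermartingale started at $m-1$. The target never loses a seat, so a wrong output means that it was never seated. In that case $\Phi$ ends at $2^{m-1}+m-2$, and Markov's inequality gives (i).

**(ii)** By Lemma 1, given $\mathcal F_t$ and $g_t^{j'}$, the successor $g_t^j$ is uniform on $|V_t|-1$ hypotheses. For the mirrored pair it is uniform on $|V_t|-3$ hypotheses. Both cases satisfy (2), so Theorem 2 applies. The mirrored members coincide only when $|V_t|=1$, so their output is $h^*$.

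**(iii)** Take $\gamma$ from Lemma 2. Call an occupant *typical* if it has no $\gamma$-light point in the version space from which it was drawn. By Lemmas 1 and 2, each new occupant is typical with conditional probability at least $1/2$. Between the seating and the refutation of a typical occupant, the version space loses at least a fraction $\gamma$ of its elements.

Each seat thus has at most $U/\gamma+1$ typical occupants. It has at most $2U/\gamma+2$ occupants in expectation, and is vacated at most $2U/\gamma+1$ times in expectation. Every query vacates a seat, so summing over seats proves (iii). ∎

## 6 Persistent Committees and Generalized Binary Search

The **maximal disagreement rule** [1, 24] queries a point at which the smaller side of the committee's vote is largest. If the whole version space voted, this would be generalized binary search [6]. We determine how many persistent members can stand in for it.

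The extended teaching dimension $\tau$ is the least integer such that every labeling $f$ of the pool has a set of at most $\tau$ points on which at most one hypothesis agrees with $f$. Let $\mathrm{OPT}$ be the optimal worst-case number of queries of a deterministic learner. Hegedüs [12] shows that $\tau\le\mathrm{OPT}\le\tau\log_2|H|$.

**Theorem 3 (Maximal disagreement).** *Use $m\ge36\tau\ln(2n)+18\ln(2/\delta)$ independent orders. With probability at least $1-\delta$, simultaneously for all targets and all ways of breaking ties, the maximal disagreement rule outputs the target after at most $9\tau\log_2|H|\le9\,\mathrm{OPT}\log_2|H|$ queries.*

**Discussion of Theorem 3.** The proof uses a technique of Lee and Oh [18]: fix all randomness in advance, and pay for adaptivity by a union bound over the possible data. Applied directly to the votes in each version space, it would make $m$ grow with the total number of queries. We apply it instead to the total number of replacements. Each query then pays for its own $\log_2(2n)$ bits through the members it unseats.

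*Proof.* Every hypothesis is determined by at most $\tau$ labeled points, so $|H|\le(2n)^\tau$. By Hoeffding's inequality, with probability at least $1-|H|^2e^{-m/18}\ge1-\delta/2$, no hypothesis precedes another in more than $2m/3$ orders. On this event no hypothesis holds more than $2m/3$ seats while $|V_t|\ge2$, so the output is correct.

Suppose $|V_t|\ge2$, and let $f$ be the committee's majority labeling. Take the set of at most $\tau$ points associated with $f$. At least $m/3$ members differ from $f$ somewhere on it, so some point has a minority of at least $m/(3\tau)$ members. The chosen query therefore vacates at least $m/(3\tau)$ seats, whatever its label.

Now fix a sequence of $N=\lceil9\tau\log_2|H|\rceil$ labeled points whose version spaces are nonempty, and put $q_t=|V_t|/|V_{t-1}|$. In a uniform order, the first element changes at step $t$ with probability $1-q_t$. These events are independent, because the events up to step $t$ are invariant under permutations of $V_t$. Their number $D$ satisfies
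$$\mathbb E\,2^D=\prod_t(2-q_t)\le\prod_t q_t^{-1}\le|H|.$$

Let $z=mN/(3\tau)$. By Markov's inequality and a union bound, some labeled sequence causes at least $z$ replacements with probability at most $(2n)^N|H|^m2^{-z}$. Our choices make $z/3$ at least each of $N\log_2(2n)$, $m\log_2|H|$ and $\log_2(2/\delta)$. This probability is thus at most $\delta/2$. Outside the two failure events, no run reaches $N$ queries. ∎

**Proposition 1 (Smaller committees can fail).** *Let $b,Q$ be positive integers, let $k=\lceil\log_2(4bQ)\rceil$, and suppose $2k\le m\le b$. There is a class with $\mathrm{OPT}\le2b$, $\log_2|H|\le2k$ and $\log_2n\le2k^2+1$ that has the following property. For every target, the maximal disagreement rule with $m$ independent orders and uniform tie-breaking makes at least $Q$ queries with probability at least $1/2$.*

The proof is in Appendix C. Take $m=b$ large and $Q=\lceil b^{\log_2b}\rceil$. Then $m\ge\tau/2$ and $\log n$ is polylogarithmic in $b$, yet the number of queries is superpolynomial in $\mathrm{OPT}\log|H|$. The committee size in Theorem 3 is therefore tight up to its logarithmic factor.

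## 7 Conclusion

A committee need not be resampled to learn actively. About $\log_2(1/\delta)$ independent members certify the answer and attain the disagreement coefficient rate. Competing with the best query strategy by maximal disagreement takes, in the worst case, a committee comparable to the extended teaching dimension. Our results do not cover agnostic noise, or bagging with no other source of randomness. We also do not know whether the extra factor of $d$ for Gaussian perturbations is necessary.

# Appendix

## A Proof of Theorem 2

Write $\theta=\theta(r)$. For $u\ge0$, define
$$a(u)=\max\{1,u/\ell\},\qquad F(u)=\theta\big(\ell+r/a(u)\big).$$
Divide the run into consecutive blocks of $m+1$ queries. Condition on the history at the start of a block, with version space $V$ and a committee that is not unanimous. Put $u=\ln|V|$, $a=a(u)$ and $\gamma=1/(24m^2F(u))$.

Call the block *good* if the run halts by its end, or if it removes at least $\gamma|V|$ hypotheses. We show that it is good with probability at least $1/2$. If $|V|\le5$, its first query suffices, so assume $|V|\ge6$.

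**A dominating measure.** For $h\in H$, let $R_h(x)=\min\{\rho(h,g):g\in H,\ g(x)\ne h(x)\}$, with $\min\emptyset=\infty$. Define
$$\nu_h(x)=\frac1{\max\{R_h(x),a\}}.$$
This is a truncated sensitivity in the sense of [16]. Since $\{x:R_h(x)\le k\}=\mathrm{DIS}(B(h,k))$, and this set has at most $\min\{\theta(k+r),n\}$ points,
$$\nu_h(\mathcal X)=\int_a^\infty\frac{|\mathrm{DIS}(B(h,k))|}{k^2}\,dk\le\frac{\theta r}a+\theta\ln n+1\le F(u).\tag{3}$$
If $h$ belongs to a committee $C$ and $x\in\mathrm{DIS}(C)$, another member differs from $h$ at $x$. Hence $R_h(x)\le|\mathrm{DIS}(C)|$. When $|\mathrm{DIS}(C)|\ge a$, the uniform distribution on $\mathrm{DIS}(C)$ is therefore pointwise at most $\nu_h$, for every member $h$.

**Some successor is refuted.** Let $o^j$ and $g^j$ be the occupants and successors at the start of the block. Until some $g^j$ is refuted, each seat $j$ holds $o^j$ or $g^j$. A query in this period that refutes no successor moves some seat from $o^j$ to $g^j$. Unless the run halts, one of the $m+1$ queries therefore refutes a successor.

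Call a query of the block *early* if no $g^j$ was refuted before it. Let $L_j$ be the set of points that are $\gamma$-light for $g^j$ in $V$. If no early query lies in $\bigcup_jL_j$, the block is good: the query that first refutes a successor contradicts at least $\gamma|V|$ hypotheses of $V$.

**Early queries are rarely light.** A fixed point is light for fewer than $\gamma|V|$ hypotheses. By (2),
$$\mathbb P(x\in L_j\mid g^{j'})\le2\gamma\qquad\text{for every }x.\tag{4}$$
The first query is independent of the successors, so it lies in $\bigcup_jL_j$ with probability at most $2m\gamma$.

Let $E$ be the event that $a>1$ and some $g^j$ is at distance less than $a$ from $o^{j'}$ or $g^{j'}$. When $a>1$, a Hamming ball of radius $a$ contains at most
$$(n+1)^a=|V|(16m)^{-a}\le\frac{|V|}{16m}$$
labelings. By (2) and a union bound over $2m$ pairs, $\mathbb P(E)\le1/4$.

At each early query after the first, some seat $i$ holds $g^i$, while seat $i'$ holds $o^{i'}$ or $g^{i'}$. Outside $E$, this gives $|\mathrm{DIS}(C)|\ge a$, which is automatic when $a=1$. Given the orders and the past, the query then lies in $L_j$ with probability at most
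$$\nu_{o^{j'}}(L_j)+\nu_{g^{j'}}(L_j).$$
By (3) and (4), this quantity has expectation at most $4\gamma F(u)$. There are $m$ seats and at most $m$ such queries. The block thus fails to be good with probability at most
$$\frac14+2m\gamma+4m^2\gamma F(u)\le\frac12.$$

**Counting blocks.** Let $P(u)=24m^2\int_0^uF(v)\,dv$. Integration gives $P(U)\le\Psi$. A good block after which the run continues decreases $u$ by at least $\gamma$. Since $F$ is nonincreasing, it decreases $P$ by at least one. There are at most $\Psi$ such blocks.

Declare all blocks after halting to be good, and let $N=\lceil4\Psi+4+8\ln(1/\delta)\rceil$. By the Azuma–Hoeffding inequality, at least $N/4>\Psi$ of the first $N$ blocks are good with probability at least $1-e^{-N/8}\ge1-\delta$. On this event the run has halted. ∎

## B Proof of Corollary 1

Two events each hold with probability at least $1-\delta/2$ when $C$ is large enough.

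First, symmetric differences of hypotheses have VC dimension $O(d)$. The relative VC inequality [2] then gives
$$\mu(h\ne g)\le2\rho(h,g)/n+\varepsilon\qquad\text{for all }h,g\in\mathcal H.\tag{5}$$

Second, $\mathcal H$ has an $\varepsilon$-cover of size $O(1/\varepsilon)^d$ [11]. Consider the disagreement regions of the $\mu$-balls centered in this cover with radii $2^i\varepsilon\le8$, $i\ge0$. By the Chernoff bound, such a region $S$ contains more than $n(2\mu(S)+\varepsilon)$ pool points with probability at most $e^{-\varepsilon n/3}$. A union bound excludes this for all the regions.

Let $\varepsilon n\le k\le n$. By (5), every Hamming ball of radius $k$ lies in a $\mu$-ball of radius $4k/n$ centered in the cover. Rounding this radius up to a dyadic one gives
$$|\mathrm{DIS}(B(h,k))|\le16\theta_\mu(\varepsilon)k+\varepsilon n.$$
Hence $\theta(\varepsilon n)\le17\theta_\mu(\varepsilon)$. Sauer's lemma [22] gives $U\le d\ln(en/d)=O(\varepsilon n)$, and also $U\le d\ln(n+1)\le d\ell$.

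Theorem 1(ii) with $r=\varepsilon n$ now yields the label bound. The chosen number of independent orders satisfies $(m-1)2^{1-m}\le\delta$. The output thus labels the pool correctly with probability at least $1-\delta$, and (5) bounds its error. ∎

## C Proof of Proposition 1

Let $H=[b]\times[N]$ with $N=16bQ^2$, and call the first coordinate the *group*. The pool has two kinds of points:

- For each $(i,v)\in[b]\times[N]$, a *threshold* labeled 1 exactly by the hypotheses $(i,v')$ with $v'\le v$.
- For each $k$-element set $A\subseteq H$, a *decoy* labeled 1 exactly by the hypotheses in $A$.

Finding the group and then bisecting takes at most $b+\lceil\log_2N\rceil\le2b$ queries. Also $|H|=(4bQ)^2\le2^{2k}$ and $n\le2|H|^k$.

Consider an auxiliary process that fills the seats with i.i.d. uniform draws from $H$ and then, $Q$ times, redraws a uniformly random set of $k$ seats. It makes at most $2bQ$ draws. The probability that two draws coincide, or that one equals $h^*$, is at most $(2bQ)^2/|H|=1/4$.

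At each time the seats are i.i.d. uniform. A given group holds $k$ or more of them with probability at most $\binom mk b^{-k}\le1/k!\le2^{-k}$, since the assumptions imply $k\ge4$. Over all groups and the first $Q$ times, this has probability at most $bQ2^{-k}\le1/4$.

While neither event occurs, the points of maximal disagreement are exactly the decoys indexed by $k$ seated hypotheses. Uniform tie-breaking selects a uniform set of $k$ seats, and the answer refutes only their occupants. Implement each replacement by rejection sampling from the same i.i.d. list. No draw is rejected, so Algorithm 1 coincides with the auxiliary process for $Q$ queries. ∎

## D Atomless Priors

We now use the setting of [7]. The target is drawn from a prior $\pi$ on a class of VC dimension $d\ge1$. Assume that $\pi\{g:\mu(g\ne h)=0\}=0$ for every $h$. Two members are drawn from $\pi$. Each query is drawn from $\mu$ conditioned on their disagreement, and only the refuted member is redrawn from the posterior $\pi_t$.

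Let $p_t(x)=\pi_t\{h:h(x)=1\}$. The expected error of a posterior draw is $G_t=\int2p_t(1-p_t)\,d\mu$. The information gain assumption of [7] states that, for some $\kappa\in(0,1]$ and every version space,
$$\int p(1-p)\,\mathsf H(p)\,d\mu\ge\kappa\int p(1-p)\,d\mu,$$
where $\mathsf H$ is the binary entropy in bits.

**Theorem 4 (Two persistent posterior draws).** *Under this assumption, for $\varepsilon\le1/2$, the time $\sigma=\min\{t:G_t\le\varepsilon\}$ satisfies $\mathbb E\,\sigma\le C_\kappa\,d\ln(1/\varepsilon)$, where $C_\kappa$ depends only on $\kappa$.*

This theorem bounds labels only. It does not provide a stopping rule.

*Proof.* Choose $\beta<1/2$ with $\mathsf H(\beta)=\kappa/2$, so that $\beta\le\kappa/4$. Let $W_t=\{x:\beta\le p_t(x)\le1-\beta\}$. The assumption gives $\int_{W_t}2p_t(1-p_t)\,d\mu\ge\kappa G_t/2$. Therefore $\mu(W_t)\ge\kappa G_t\ge\beta G_t$.

Partition the class into $O(1/(\beta^2\varepsilon))^d$ cells of diameter at most $\beta^2\varepsilon/2$ [11], and let $J$ be the cell of $h^*$. Given the full history, $h^*$ has law $\pi_t$, because the algorithm sees it only through labels.

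Condition on the history of a round $t<\sigma$ just before the newcomer $f\sim\pi_t$ joins the other member $o$. Put $e_t(h)=\mathbb E_{g\sim\pi_t}\mu(g\ne h)$ and $K=10/\beta^2$. Call the round *near* if $e_t(o)\le KG_t$, and *far* otherwise.

**Near rounds.** By Markov's inequality, $\mu(f\ne o)>2KG_t/\beta$ has probability at most $\beta/2$. For $x\in W_t$, the event $f(x)\ne o(x)$ has probability at least $\beta$. Averaged over $f$, the query thus has density at least $\beta^2/(4KG_t)$ on $W_t$.

Let $p_{t,J}$ be the label probability given also $J$. By Pinsker's inequality, the label at $x$ carries at least
$$2\operatorname{Var}(p_{t,J})=2p_t(1-p_t)-\mathbb E\big[2p_{t,J}(1-p_{t,J})\big]$$
nats of information about $J$. The last term integrates to at most the cell diameter. The whole expression therefore integrates over $W_t$ to at least $\beta^2G_t-\beta^2\varepsilon/2\ge\beta^2G_t/2$.

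A near round thus yields expected information at least $\beta^4/(8K)$. By the chain rule and the entropy bound on $J$, the expected number of near rounds before $\sigma$ is $O(\beta^{-6}d\ln(1/(\beta\varepsilon)))$.

**Far rounds.** With probability at least $1/2$ we have $e_t(f)\le2G_t$, and then $\mu(f\ne o)\ge(K-2)G_t$. The posterior mass that disagrees with $f$ at the query then has mean at most $2/(K-2)$. With probability at least $1/2$, this mass is at most $4/(K-2)\le\beta/2$. In that case the label agrees with $f$ with probability at least $3/4$.

If all three events occur, $f$ survives and $e_{t+1}(f)\le4G_t$. Both labels retain mass at least $\beta/2$ on $W_t$, so $G_{t+1}\ge\beta^2G_t/2$. Hence $e_{t+1}(f)\le KG_{t+1}$. A far round is thus followed by a near round, or by time $\sigma$, with probability at least $3/16$. Together with the bound on near rounds, this proves the theorem. ∎

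## E Gaussian Perturbations and Label Noise

Return to the pool setting, with $h^*\in H$. Suppose that a query at $x$ returns the wrong label, independently of the past, with probability $\eta(x)\le(1-c)/2$, where $c\in(0,1]$.

Draw i.i.d. standard Gaussians $\xi_j(x)$ once, and let $A_j(h)=\sum_x\xi_j(x)h(x)$. These objectives act as randomized priors [21]. Gaussian-perturbed risk minimization is also used for query design in [15]. Let $\Lambda=\ln(4m|H|^2/\delta)$, and let $L_t(h)$ count the mistakes of $h$ on the first $t$ answers. Define
$$V_t=\Big\{h:L_t(h)\le\min_gL_t(g)+\frac{2\Lambda}c\Big\},\qquad h_t^j=\arg\max_{h\in V_t}A_j(h),\qquad Z_t=\frac1{m^2}\sum_{i,j}\rho(h_t^i,h_t^j).$$
Fix $r\in[1,n]$. If $Z_t\le r/(40\Lambda)$, output any member. Otherwise query $x$ with probability
$$q_t(x)=\frac1{m^2Z_t}\sum_{i,j}\mathbf 1\{h_t^i(x)\ne h_t^j(x)\}.$$

**Theorem 5 (Massart noise).** *Let $m\ge150\ln(4|H|^2/\delta)$. With probability at least $1-\delta$, the output is within distance $r$ of $h^*$, and*
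$$T=O\big(\theta_{h^*}(r)\,c^{-2}\Lambda^2\log(2\Lambda n/r)\big).$$

For a VC class, the argument of Appendix B with $r=\varepsilon n$ gives error $O(\varepsilon)$ from $\tilde O(\theta_\mu(\varepsilon)d^2/c^2)$ labels. Without noise, the proof also applies with the ordinary version space as $V_t$. Each replacement is then one weighted risk minimization.

*Proof.* **The committee reveals the diameter.** For $g\ne h$, the variable $A_j(g)-A_j(h)$ is centered Gaussian with variance $\rho(g,h)$. As in [18], we count the members that exceed one standard deviation and take a union bound. Each does so with probability above $0.158$. By Hoeffding's inequality and the Gaussian tail bound, with probability at least $1-\delta/2$, all pairs $g\ne h$ satisfy:

- $A_j(g)-A_j(h)\ge\sqrt{\rho(g,h)}$ for at least $m/10$ indices $j$;
- $A_j(g)-A_j(h)\le\sqrt{2\Lambda\rho(g,h)}$ for every $j$.

Some member $\bar h$ has average distance at most $Z_t$ to the committee. For any $g\in V_t$, at least $m/10$ indices satisfy
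$$\sqrt{\rho(g,\bar h)}\le A_j(g)-A_j(\bar h)\le A_j(h_t^j)-A_j(\bar h)\le\sqrt{2\Lambda\rho(h_t^j,\bar h)}.$$
Thus $\rho(g,\bar h)\le20\Lambda Z_t$, and
$$\operatorname{diam}(V_t)\le40\Lambda Z_t.\tag{6}$$

**The target is retained.** Let $N_t(h)=\sum_{u<t}q_u(\{x:h(x)\ne h^*(x)\})$. Since $\cosh(c/2)-c\sinh(c/2)\le1-c^2/4$, the process
$$\exp\Big(\frac{c^2}4N_t(h)-\frac c2\big(L_t(h)-L_t(h^*)\big)\Big)$$
is a nonnegative supermartingale started at one. It ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$, by the maximal inequality [17]. With probability at least $1-\delta/4$, it stays at most $e^\Lambda$ for all $h$.

On this event, $h^*\in V_t$ for all $t$, and every $h\in V_t$ has $N_t(h)\le M:=8\Lambda/c^2$. Together with (6) and the stopping rule, this proves the claim about the output.

**Counting queries.** We use a coverage argument in the style of [28]. Fix $z=2^ir/(40\Lambda)$ with $i\ge0$, and let $I$ be any finite set of rounds with $z<Z_t\le2z$. By (6), their query distributions are supported on
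$$D=\mathrm{DIS}\big(B(h^*,80\Lambda z)\big),\qquad |D|\le80\Lambda z\,\theta_{h^*}(r).$$
For $t\in I$, we have $\|q_t\|_2^2\le1/z$ and
$$q_t(x)\le\frac2{mz}\sum_j\mathbf 1\{h_t^j(x)\ne h^*(x)\}.$$
The last inequality gives $\sum_{u<t}\langle q_u,q_t\rangle\le2M/z$. By the Cauchy–Schwarz inequality,
$$\frac{|I|^2}{|D|}\le\Big\|\sum_{t\in I}q_t\Big\|_2^2\le\frac{|I|(4M+1)}z.$$
Hence $|I|\le80\Lambda(4M+1)\,\theta_{h^*}(r)$. Since $Z_t\le n$, at most $\lceil\log_2(40\Lambda n/r)\rceil$ values of $i$ occur. Summing over them completes the proof. ∎
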